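# On the Exchange Rate Between Prompt Diversity and Best-of-$N$ Compute in a Gaussian Latent Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbing the prompt improves Best-of-$N$ sampling, and larger sets of perturbations tend to help more. We determine how much, in the worst case over prompt pools, in a model where the prompt-dependent part of the log success rate is a $\sigma$-Lipschitz function of a Gaussian latent description of the question. Prompt qualities, correlations, pool size and dimension are unrestricted.

We first show **why** diversity saturates. At fixed additive accuracy, a restriction to $m$ distinct perturbations costs a factor
$$\exp\Big(\tfrac12\big(\sigma-\sqrt{2\log m}\big)_+^2+o(\sigma^2)\Big)$$
in attempts in the worst pool. With $\exp(\sigma^2/2+O(\sigma^{3/2}))$ perturbations, no extra attempts are needed at any budget.

Two further results assume convex log rates, which include all jointly Gaussian ones, and an independent question difficulty. We show **how much** of the optimal pass@$N$ is retained by $m$ perturbations: the worst-case fraction is $\Phi(\sqrt{2\log m}-\sigma)+o(1)$. We also show **when** random diversified sampling is optimal. The best i.i.d. policy attains a fraction $\mathbb E[\mathrm{Poisson}(1)^\alpha]-o(1)$ of the optimum, where $\alpha=\min\{1,\sqrt{2\log N}/\sigma\}$. For every fixed $\alpha<1$, a better constant is NP-hard to guarantee.

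## 1 Introduction

Repeated samples from one prompt tend to fail together. Wang et al. (2025) study a remedy in which each attempt receives a random role, instruction, solution idea or rephrasing. Their analysis ties the benefit to the dispersion of the failure log-probability across perturbations, and they propose balancing that dispersion against fidelity. In their experiments, the scaling curve rises with the *perturbation cardinality*, the number of distinct perturbations in use.

This leaves the design problem open. Their bound does not involve the cardinality, so it cannot say how many perturbations are needed, or how many extra attempts make up for having fewer. It also compares random perturbation only with a fixed prompt, and not with the best possible choice of $N$ prompts.

Without structure, the design problem contains maximum coverage. All $N$ perturbations may then have to be distinct, and $1-1/e$ is the best efficient guarantee (Nemhauser et al., 1978; Feige, 1998). We show that one bound on dispersion gives sharp answers. We assume throughout that log success rates are $\sigma$-Lipschitz in a Gaussian latent vector, up to a term shared by all prompts. Our contributions are as follows.

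- **The exchange rate.** We find, to leading exponential order, the worst-case number of attempts needed to compensate for using only $m$ perturbations. Diversity saturates at $\log m=(1+o(1))\sigma^2/2$, whatever the budget (Theorem 3.3).
- **The shape of the transition.** For convex log rates and independent difficulty, we find the asymptotic worst-case fraction of pass@$N$ that $m$ perturbations retain (Theorem 4.3).
- **A computational transition at the same point.** When $\log N$ exceeds $\sigma^2/2$ by a lower-order margin, i.i.d. sampling from an efficiently learnable policy is nearly optimal (Corollary 5.1). For smaller $N$, under the convexity and independence assumptions, the same method has the best worst-case ratio of any efficient algorithm, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 5.2).

The paper is theoretical. All proofs are in Appendix A.

## 2 Preliminaries

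**Task description.** A question $r$ is drawn at random, and a finite *pool* $\Xi$ of perturbations is available. Following Wang et al., let $q(r,\xi)$ be the logarithm of the probability that an attempt with perturbation $\xi$ fails. Attempts are independent given $r$, and an exact verifier detects success.

**Best-of-$N$ sampling.** A *portfolio* is a list $S=(\xi_1,\dots,\xi_N)$, with repetitions allowed, chosen before the question is seen. Its pass rate is
$$\mathrm{Pass}(S)=1-\mathbb E\exp\Big(\sum_{k}q(r,\xi_k)\Big).$$
We compare three quantities:

- $\mathrm{OPT}(N)$ is the largest pass rate of a portfolio of length at most $N$.
- $\mathrm{OPT}(N,m)$ is the same maximum over portfolios with at most $m$ distinct entries.
- $\mathrm{IID}(N)$ is the largest expected pass rate when the $N$ entries are drawn independently from a distribution $\Pi$ on $\Xi$. This is diversified sampling with the best *policy* $\Pi$.

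We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. Logarithms are natural.

## 3 Why Diversity Saturates: Trading Perturbations for Attempts

**Setting.** We call $-q(r,\xi)$ the *success rate* of $\xi$ on $r$. Rates add over attempts, and a small rate is close to the success probability.

**Hypothesis 3.1 (Bounded dispersion).** Each question determines a real number $D$ and a vector $g$, with $g\sim\mathcal N(0,I_d)$, such that
$$-q(r,\xi)=\exp\big(D+X_\xi(g)\big)\qquad\text{for all }\xi\in\Xi .$$
Every $X_\xi:\mathbb R^d\to\mathbb R$ is $\sigma$-Lipschitz, where $\sigma>0$.

**Remark 3.2 (Scope of Hypothesis 3.1).** The term $D$ records the difficulty of the question. It may have any law and may depend on $g$. The means $\mathbb E X_\xi$, which express fidelity, are arbitrary, and so are the correlations between perturbations. The functions $X_\xi$ may be nonlinear. When they are affine, the hypothesis says that they are jointly Gaussian with variances at most $\sigma^2$. Wang et al. bound a related notion of dispersion from below to obtain a gain. We bound dispersion from above to learn what it takes to collect the whole gain.

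**Main result.** Let $K_\delta(\sigma,m)$ be the infimum of all $K\ge1$ such that
$$\mathrm{OPT}(KN,m)\ \ge\ \mathrm{OPT}(N)-\delta$$
for every $N$ and every pool satisfying Hypothesis 3.1. This is the price, in attempts, of using only $m$ perturbations.

**Theorem 3.3 (Exchange rate).** *Fix $\delta\in(0,1/4]$.*

*(a) As $\sigma\to\infty$, uniformly in $m\ge1$,*
$$\log K_\delta(\sigma,m)=\tfrac12\Big(\sigma-\sqrt{2\log m}\Big)_+^2+o(\sigma^2).$$

*(b) There is a constant $C_\delta$ such that, for every $\sigma$,*
$$K_\delta(\sigma,m)=1\qquad\text{whenever}\qquad\log m\ge\tfrac12\sigma^2+C_\delta(1+\sigma)^{3/2}.$$
*Conversely, $K_\delta(\sigma,m)>1$ whenever $\sqrt{2\log m}\le\sigma-4$.*

The lower bounds come from a pool of independent Gaussian log rates, which is the random energy model of Derrida (1981). The substance of the theorem is that, to leading order, no other pool is worse at any $m$.

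To leading exponential order, the case $m=1$ shows that diversity can be worth a factor $e^{\sigma^2/2}$ in attempts and no more. With $e^{\sigma^2/8}$ perturbations, the remaining factor is $e^{\sigma^2/8}$. Repeating every attempt $K$ times has the same effect as adding $\log K$ to every log rate. The exponent in (a) therefore also measures diversity in units of fidelity.

**Proof idea.** A perturbation matters only when it does well relative to its competitors. Relative scores are $2\sigma$-Lipschitz, so applying concentration to them gives the wrong curve. We instead measure scores against a threshold defined by a conservation law. The gradient of this threshold is a weighted average of the gradients of the scores, so subtracting it costs nothing on average. Gaussian isoperimetry then forces a rarely winning perturbation to have many close substitutes.

> **Takeaway.** Under bounded dispersion, attempts can replace perturbations at an explicit rate. At fixed accuracy, the number of perturbations needed is bounded in terms of $\sigma$ alone.

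## 4 How Much a Small Set of Perturbations Retains

We now hold the budget fixed and resolve the transition near $\sqrt{2\log m}=\sigma$.

**Hypothesis 4.1 (Convexity).** Hypothesis 3.1 holds, every $X_\xi$ is convex, and $D$ is independent of $g$.

**Remark 4.2 (Scope of Hypothesis 4.1).** Convexity covers all jointly Gaussian log rates. It also covers prompts that open several solution routes, when the rate of a prompt is the sum of the lognormal rates of its routes. Different prompts may share routes. Convexity is useful because conditioning on any number of failed attempts then preserves Gaussian isoperimetry.

**Theorem 4.3 (Cardinality profile).** *As $m\to\infty$, uniformly in $\sigma>0$,*
$$\inf\ \frac{\mathrm{OPT}(N,m)}{\mathrm{OPT}(N)}=\Phi\Big(\sqrt{2\log m}-\sigma\Big)+o(1),$$
*where the infimum is over all $N$ and all pools satisfying Hypothesis 4.1.*

> **Takeaway.** Under Hypothesis 4.1, for fixed $b$ and large $\sigma$, a set of $\exp(\sigma^2/2+b\sigma)$ perturbations secures about a fraction $\Phi(b)$ of the optimal pass rate. No larger fraction can be guaranteed.

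## 5 When Random Diversified Sampling Is Optimal

The expected pass rate of a policy is concave in $\Pi$. Its partial derivative in $\Pi_\xi$ is $N$ times the probability that one attempt with $\xi$ succeeds while $N-1$ attempts from $\Pi$ fail. One fresh question and fewer than $|\Xi|+N$ verified model calls therefore give a bounded, unbiased estimate of the gradient. Projected stochastic gradient ascent reaches $\mathrm{IID}(N)-\varepsilon$ in expectation, in time polynomial in $|\Xi|$, $N$ and $1/\varepsilon$. It remains to compare $\mathrm{IID}(N)$ with $\mathrm{OPT}(N)$.

**Condition I: large budgets.** Past saturation, little is lost.

**Corollary 5.1.** *For $\delta\in(0,1/4]$ there is a constant $C'_\delta$ with the following property. Under Hypothesis 3.1, if $\log N\ge\sigma^2/2+C'_\delta(1+\sigma)^{3/2}$, then $\mathrm{IID}(N)\ge\mathrm{OPT}(N)-\delta$.*

**Condition II: smaller budgets.** Let $P$ be a Poisson variable of mean $1$. For $0<\alpha\le1$, put
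$$c(\alpha)=\mathbb E P^\alpha=\frac1e\sum_{k\ge1}\frac{k^\alpha}{k!}.$$
This function increases from $c(0+)=1-1/e$ to $c(1)=1$.

**Theorem 5.2 (Optimal efficient design).**

*(a) Under Hypothesis 4.1, with $\alpha=\min\{1,\sqrt{2\log N}/\sigma\}$,*
$$\mathrm{IID}(N)\ \ge\ \big(c(\alpha)-o(1)\big)\,\mathrm{OPT}(N)$$
*as $N\to\infty$, uniformly over $\sigma$ and over pools.*

*(b) For fixed $\alpha\in(0,1)$ and $\varepsilon\in(0,1-c(\alpha))$, there is $a>0$ such that it is NP-hard to distinguish*
$$\mathrm{OPT}(N)\ge a\qquad\text{from}\qquad\mathrm{OPT}(N)\le(c(\alpha)+\varepsilon)a .$$
*This holds for explicitly described pools that satisfy Hypothesis 4.1 with $\sigma\le\sqrt{2\log N}/\alpha$ and $D=0$.*

Pass rates in the pools of part (b) can be estimated by simulation. Hence no polynomial-time algorithm can always output a portfolio with ratio $c(\alpha)+\varepsilon$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

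> **Takeaway.** Under Hypothesis 4.1, tuning the sampling distribution already achieves the best asymptotic worst-case ratio open to efficient methods. The point $\sigma=\sqrt{2\log N}$ separates an easy regime from a hard one.

## 6 Additional Related Work

**Choosing sampling configurations.** Hu et al. (2025) select prompt ensembles by combining fidelity with a diversity score. Zhang et al. (2024) optimize the allocation of samples across configurations, and Orly et al. (2026) study allocations across temperatures. Our results bound what such allocations can achieve under Hypothesis 3.1.

**Coverage.** Optimizing directly over an independent rounding distribution is an idea of Dughmi et al. (2011). Barman et al. (2021) identified $c(\alpha)$ as the approximation threshold for coverage with the prescribed utility $k^\alpha$. In Theorem 5.2(a), no set system or power utility is given, and the exponent emerges from isoperimetry. Part (b) uses the form of Feige's theorem proved by Ezra et al. (2024).

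**Sparsification.** De et al. (2024) and Nadimpalli (2026) give dimension-free sparsifiers for suprema of Gaussian processes, allowing shifts of the retained variables. Here a shift must be paid for in attempts, and the scores may be nonlinear. Cohen (2026) studies query-oblivious coresets for softmax attention, where the scores are linear. Chu and Raginsky (2025) bound expected soft maxima of Gaussian processes.

**Borrowed ideas.** The proof of Theorem 3.3(b) follows the principle that importance sampling needs a sample size exponential in a relative entropy (Chatterjee and Diaconis, 2018). Its proposal distribution is an Augustin mean (see Csiszár, 1995). Bounding mutual information through a logarithmic Sobolev inequality is also known (Aras et al., 2019).

## 7 Conclusion

In a Gaussian latent model, one dispersion parameter determines the worst-case exchange rate between distinct prompts and attempts. With convex log rates and independent difficulty, it also determines the cardinality profile and the limit of efficient design.

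The results are asymptotic and assume an exact verifier, so they do not cover majority voting. We have not tested the latent model on real systems. We do not know whether Theorems 4.3 and 5.2(a) hold without convexity, or whether the hardness in Theorem 5.2(b) persists for affine log rates.

## Appendix A: Theoretical Details

### A.1 Notation and Standard Facts

Put $\psi(x)=1-e^{-x}$, $h_\xi=e^{X_\xi}$ and $Z_S=\sum_k h_{\xi_k}$. Then
$$\mathrm{Pass}(S)=\mathbb E\,\psi(e^DZ_S).$$
Concavity gives $\psi(tx)\ge t\psi(x)$ for $t\in[0,1]$. When a portfolio is fixed, we index its attempts by $i\le N$ and write $X_i$, $h_i$, $Z$ and $w_i=h_i/Z$.

Let $\gamma$ be the standard Gaussian measure. Gradients of Lipschitz functions are taken almost everywhere. For (G1)–(G3), see Boucheron et al. (2013).

**(G1) Gross's inequality.** If $\log f$ is Lipschitz, then
$$\mathbb E[f\log(f/\mathbb Ef)]\le\tfrac12\mathbb E[f|\nabla\log f|^2].$$

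**(G2) Concentration.** If $F$ is $L$-Lipschitz, then $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2L^2/2}$. Each tail of $F-\mathbb EF$ at distance $u$ is therefore at most $e^{-u^2/2L^2}$. In particular,
$$\mathbb P(F\le s)\ge p\quad\Longrightarrow\quad\mathbb EF\le s+L\sqrt{2\log(1/p)}.$$

**(G3) Isoperimetry (Borell; Sudakov and Tsirelson).** A set of measure $\bar\Phi(y)$ has Gaussian perimeter at least $\Phi'(y)\ge y\bar\Phi(y)$. By the coarea formula, a Lipschitz function $f\ge0$ with $\mathbb P(f>0)\le\bar\Phi(z)$ satisfies $\mathbb E|\nabla f|\ge z\,\mathbb Ef$.

**(G4) Bakry and Ledoux (1996).** If $H$ is convex and $\mu\propto e^{-H}\gamma$, then the closed $t$-neighborhood of a set of $\mu$-measure at least $\Phi(y)$ has $\mu$-measure at least $\Phi(y+t)$.

**Resampling.** Given a probability vector $\pi$ on the $N$ attempts and an integer $\ell\ge1$, put
$$\nu_i=\tfrac12(\pi_i+1/N),\qquad \rho_i=\ell\nu_i .$$
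Draw $I_1,\dots,I_\ell$ independently from $\nu$, and let $L=\sum_j1/\rho_{I_j}$. Since $\nu_i\ge1/(2N)$,
$$\mathbb EL=N,\qquad \operatorname{Var}L\le 2N^2/\ell. \tag{1}$$

### A.2 The Independent Pool

Take $N$ perturbations with $X_i=\sigma g_i-\sigma^2/2$, and set $e^D=x/N$ for a constant $x>0$. Using each perturbation once, the law of large numbers gives
$$\liminf_{N\to\infty}\mathrm{OPT}(N)\ge\psi(x).$$

A portfolio with at most $m$ distinct entries involves at most $m$ coordinates. One of them exceeds $z$ with probability at most $m\bar\Phi(z)$. Also, $\mathbb E[h_i;g_i\le z]=\Phi(z-\sigma)$. Using $\psi(u)\le u$, we get, for every $z$,
$$\mathrm{OPT}(KN,m)\le m\bar\Phi(z)+xK\,\Phi(z-\sigma). \tag{2}$$

First take $x=1$ and $z=\sqrt{2\log m}+1$. Then $m\bar\Phi(z)\le\frac12e^{-1/2}<0.31$, while $\psi(1)-\delta>0.38$. Hence
$$K_\delta(\sigma,m)\ge0.07\exp\Big(\tfrac12\big(\sigma-\sqrt{2\log m}-1\big)_+^2\Big).$$
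This proves both lower bounds in Theorem 3.3.

Next take $K=1$, $z=\sqrt{2\log m}$ and $x=z^{-1/2}$. Then $m\bar\Phi(z)\le1/z$. Dividing (2) by $\psi(x)$ shows that the infimum in Theorem 4.3 is at most $\Phi(z-\sigma)+o(1)$.

### A.3 Thinning a Family of Lipschitz Functions

**Lemma A.1.** *Let $X_1,\dots,X_n$ be $\sigma$-Lipschitz. Let $k\ge1$ be an integer, let $z>0$ satisfy $k^2/n\le\bar\Phi(z)$, and let $0<\eta<1/3$. Then there is a set $T\subseteq[n]$ with $|T|\le3n/k$ such that*
$$\mathbb E\max_{i\le n}X_i-\mathbb E\max_{i\in T}X_i\le\frac{\sigma\log(1+k/\eta)}{(1-3\eta)z}+2\sigma\sqrt{2\log(2/\eta)} .$$

*Proof.* Let $Y$ be the $k$-th largest of the $X_i$. Call $i$ *heavy* if $\mathbb P(X_i>Y)>k^2/n$, and *light* otherwise. Fewer than $k$ of the $X_i$ exceed $Y$, so fewer than $n/k$ indices are heavy.

*A moving threshold.* Set
$$a=k/\eta,\qquad \beta=(1-3\eta)z/\sigma,\qquad \varphi(x)=(e^{\beta x}-1)_+ .$$
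Let $\tau_0(g)$ be the unique solution of
$$\sum_{i\text{ light}}\varphi(X_i-\tau_0)=a .$$
Both $\tau_0$ and $Y$ are monotone in the $X_i$ and commute with a common shift of them. Hence $\tau=\max(\tau_0,Y)$ is $\sigma$-Lipschitz.

For light $i$, define $f_i=\varphi(X_i-\tau)$. Then $\sum f_i\le a$, with equality on the open set $\mathcal E=\{\tau_0>Y\}$. Each $f_i$ is Lipschitz, and
$$\nabla f_i=b_i(\nabla X_i-\nabla\tau),\qquad b_i=\beta(1+f_i)\mathbf 1\{X_i>\tau\}.$$
Since $\tau\ge Y$, we have $\sum b_i\le\beta(a+k)=\beta a(1+\eta)$.

*The gradient bound.* On $\mathcal E$ we have $\sum\nabla f_i=0$, so $\nabla\tau$ is the $b$-weighted mean of the $\nabla X_i$. A variance is at most the corresponding second moment. Cauchy–Schwarz therefore gives
$$\sum|\nabla f_i|\le\sigma\sum b_i\qquad\text{on }\mathcal E .$$
Off $\mathcal E$, the same bound holds with $2\sigma$ in place of $\sigma$.

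*Isoperimetry.* Lightness gives $\mathbb P(f_i>0)\le\bar\Phi(z)$. Write $p=\mathbb P(\mathcal E^c)$. Summing (G3) over the light indices,
$$za(1-p)\le\mathbb E\sum|\nabla f_i|\le\sigma\beta a(1+\eta)(1+p).$$
If $p\le\eta$, this gives $1-\eta\le(1-3\eta)(1+\eta)^2$, which is false. Thus $p>\eta$. On $\mathcal E^c$, every light index satisfies $\varphi(X_i-Y)\le a$, and so
$$X_i\le Y+s,\qquad s=\beta^{-1}\log(1+a).$$

*Choosing $T$.* Take all heavy indices, together with $\lceil n/k\rceil$ independent uniform indices. Then $|T|\le3n/k$. For each $g$, the set $T$ contains one of the top $k$ indices with probability at least $1-1/e>1/2$. Some fixed choice of $T$ therefore satisfies
$$\mathbb P\Big(\max_{i\le n}X_i-\max_{i\in T}X_i\le s\Big)\ge\eta/2 .$$
The difference is $2\sigma$-Lipschitz, and (G2) completes the proof. ∎

For a pool satisfying Hypothesis 3.1 and $R\ge0$, define
$$W(R)=\max_{T\subseteq\Xi,\ 1\le|T|\le e^R}\ \mathbb E\max_{\xi\in T}X_\xi .$$

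**Lemma A.2.** *For each $\varepsilon>0$ there is $\sigma_0(\varepsilon)$ such that, for $\sigma\ge\sigma_0(\varepsilon)$ and $0\le u\le R$,*
$$W(R)-W(u)\le\sigma\big(\sqrt{2R}-\sqrt{2u}\big)+\varepsilon(R+\sigma^2).$$

*Proof.* Fix a small $\eta>0$, and put $u_0=\eta\sigma^2$ and $\Delta=\eta^2\sigma^2$.

For $t\ge u_0$, pad an optimal set for $W(t)$ with repetitions to length $n=\lfloor e^t\rfloor$. Take $k=\lceil3e^\Delta\rceil$ and $z=(1-2\eta)\sqrt{2t}$. For large $\sigma$, uniformly in $t\ge u_0$,
$$k^2/n\le32e^{-(1-2\eta)t}\le\bar\Phi(z).$$
For small $\eta$ and large $\sigma$, Lemma A.1 then yields
$$\begin{aligned}
W(t)-W(t-\Delta)&\le(1+10\eta)\frac{\sigma\Delta}{\sqrt{2t}}+\eta\Delta\\
&\le(1+10\eta)\,\sigma\big(\sqrt{2t}-\sqrt{2(t-\Delta)}\big)+\eta\Delta .
\end{aligned}$$

Start at $R$ and subtract $\Delta$ until first reaching a value $R'\le\max(u,u_0)$. Then $R'\ge\max(0,u-\Delta)$, so $\sqrt{2R'}\ge\sqrt{2u}-\sqrt{2\Delta}$.

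The moment bound in (G2) gives $W(u_0)\le W(0)+\sigma\sqrt{2u_0}$. Hence $W(R')\le W(u)+\sigma\sqrt{2u_0}$. Summing the steps proves the claim with error at most
$$10\eta\sigma\sqrt{2R}+\eta R+\sigma\sqrt{2\Delta}+\sigma\sqrt{2u_0}=O(\sqrt\eta)\,(R+\sigma^2).\qquad∎$$

### A.4 Proof of the Upper Bound in Theorem 3.3(a)

Put $u=\log m$ and $\Lambda=\frac12(\sigma-\sqrt{2u})_+^2$. We may assume $u\le\sigma^2$, because lowering a larger $m$ to $\lfloor e^{\sigma^2}\rfloor$ leaves $\Lambda=0$. Let $S$ be a portfolio of length $N$. If $N\le m$, there is nothing to prove, so assume $N>m$.

Let $T$ attain
$$B=\max_{1\le|T|\le m}\Big(\mathbb E\max_{\xi\in T}X_\xi-\log|T|\Big).$$
For $R\le u$ we have $W(R)-R\le B$. For $R\ge u$,
$$\sigma\big(\sqrt{2R}-\sqrt{2u}\big)-(R-u)=\tfrac12\big(\sigma-\sqrt{2u}\big)^2-\tfrac12\big(\sigma-\sqrt{2R}\big)^2\le\Lambda .$$
Fix $\varepsilon\in(0,1/5]$. For large $\sigma$, Lemma A.2 gives
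$$W(R)-R\le\begin{cases}B+\Lambda+33\varepsilon\sigma^2,&R\le32\sigma^2,\\ B-R/2,&R>32\sigma^2.\end{cases} \tag{3}$$
The second case uses $\sigma\sqrt{2R}\le R/4$ and $u\le R/32$.

For $j\ge1$, let $Y_j$ be the $\lceil Ne^{-j}\rceil$-th largest of $X_1,\dots,X_N$. Integrating the decreasing rearrangement of the $h_i$ gives
$$Z_S/N\le\sum_{j\ge1}e^{1-j+Y_j}. \tag{4}$$
For each $g$, a sample of $\lceil e^j\rceil$ independent uniform attempts contains one with $X_i\ge Y_j$ with probability at least $1/2$. Fix a sample for which this happens with Gaussian probability at least $1/2$. Then (G2) gives $\mathbb EY_j\le W(j+1)+3\sigma$.

By (G2) and a union bound, with probability at least $1-\delta/2$,
$$Y_j\le W(j+1)+3\sigma+\sigma\sqrt{2\log(4j^2/\delta)}\qquad\text{for all }j .$$
The last two terms are $o(\sigma^2)$ when $j+1\le32\sigma^2$, and $o(j)$ for larger $j$. On this event, for large $\sigma$, (3) and (4) imply
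$$Z_S/N\le\exp(B+\Lambda+34\varepsilon\sigma^2).$$

Also by (G2), with probability at least $1-\delta/2$,
$$\frac1{|T|}\sum_{\xi\in T}h_\xi\ge\exp(B-\varepsilon\sigma^2).$$
Let $K=\exp(\Lambda+35\varepsilon\sigma^2)$, and let $S'$ use each member of $T$ exactly $\lceil KN/|T|\rceil$ times. Its length is at most $2KN$, and $Z_{S'}\ge Z_S$ with probability at least $1-\delta$. Hence $\mathrm{Pass}(S')\ge\mathrm{Pass}(S)-\delta$, whatever the joint law of $D$ and $g$. Since $\varepsilon$ was arbitrary, the bound follows. ∎

### A.5 Proofs of Theorem 3.3(b) and Corollary 5.1

Fix a portfolio $S$ of length $N$. Put $\theta=\delta/8$, $s=(1+\sigma)^{-1/2}$ and $\lambda=1+s$.

**Choosing the proposal.** For a positive probability vector $\pi$, define
$$Q=\sum_i\pi_i^{-s}w_i^\lambda,\qquad v_i=\pi_i^{-s}w_i^\lambda/Q .$$
The function $\pi\mapsto\mathbb E\log Q$ tends to infinity at the boundary of the simplex. Choose $\pi$ to minimize it. Its partial derivatives are $-s\,\mathbb Ev_i/\pi_i$, so stationarity gives $\mathbb Ev_i=\pi_i$.

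We have $\nabla\log v_i=\lambda(\nabla X_i-\sum_jv_j\nabla X_j)$, and hence $\sum_iv_i|\nabla\log v_i|^2\le\lambda^2\sigma^2$. Summing (G1) over $i$ gives
$$\mathbb E\,\mathrm{KL}(v\|\pi)\le\lambda^2\sigma^2/2 .$$
The definition of $v$ gives the identity
$$\log Q=s\,\mathrm{KL}(v\|\pi)-\lambda\,\mathrm{KL}(v\|w).$$
Thus $\mathbb E\log Q\le s\lambda^2\sigma^2/2$. Moreover, $\log Q$ is $2\lambda\sigma$-Lipschitz.

Define $M$ by
$$\log M=\frac{\lambda^2\sigma^2}2+\frac{2\lambda\sigma\sqrt{2\log(1/\theta)}+\log(1/\theta)}s=\frac{\sigma^2}2+O_\delta\big((1+\sigma)^{3/2}\big).$$
By (G2), with probability at least $1-\theta$,
$$\sum_iw_i\mathbf 1\{w_i>M\pi_i\}\le M^{-s}Q\le\theta . \tag{5}$$

**Building the portfolio.** Resample as in A.1 with $\ell=\lceil4M/\theta^2\rceil$, and put $\tilde Z=\sum_jh_{I_j}/\rho_{I_j}$. The ratio $\tilde Z/Z$ is at least the average of $\ell$ independent copies of
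$$\frac{w_I}{\nu_I}\mathbf 1\{w_I\le M\pi_I\}\in[0,2M].$$
For $g$ satisfying (5), this average has mean in $[1-\theta,1]$ and variance at most $2M/\ell\le\theta^2$. Therefore $\mathbb E(1-\tilde Z/Z)_+\le3\theta$.

By (1), $L\le(1+\theta)N$ with probability at least $1/2$. We may thus fix a draw with
$$L\le(1+\theta)N\qquad\text{and}\qquad\mathbb E_g(1-\tilde Z/Z)_+\le6\theta .$$
Let $S'$ repeat each $I_j$ exactly $\lceil(1-2\theta)/\rho_{I_j}\rceil$ times. If $N\ge\ell/\theta$, its length is at most $(1-\theta)N+\ell\le N$. By concavity of $\psi$,
$$\mathrm{Pass}(S)-\mathrm{Pass}(S')\le\mathbb E(1-Z_{S'}/Z)_+\le8\theta=\delta .$$
If $N<\ell/\theta$, keep $S$. In either case at most $\ell/\theta$ distinct perturbations are used. ∎

**Proof of Corollary 5.1.** Now put $\theta=\delta/3$. Theorem 3.3(b) gives a portfolio $S'$ of length at most $N$ with $\mathrm{Pass}(S')\ge\mathrm{OPT}(N)-\theta$. It has $m\le\exp(\sigma^2/2+O_\delta((1+\sigma)^{3/2}))$ distinct entries, with multiplicities $n_\xi$. Choose $C'_\delta$ so that $N\ge m/\theta^3$.

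On these entries, set $\Pi_\xi=(1-\theta)n_\xi/|S'|+\theta/m$. Then $N\Pi_\xi\ge\max\{(1-\theta)n_\xi,\theta^{-2}\}$. Given the question, let $p_\xi=\psi(e^Dh_\xi)$. The policy succeeds with probability at least $\psi(N\sum_\xi\Pi_\xi p_\xi)$.

If some $p_\xi\ge\theta$, this is at least $\psi(1/\theta)\ge1-\theta$. Otherwise, $\psi(y)\ge ye^{-y}$ gives $p_\xi\ge(1-\theta)e^Dh_\xi$ for every entry. The success probability is then at least $(1-\theta)^2\psi(e^DZ_{S'})$. In both cases the additional loss is at most $2\theta$. ∎

### A.6 Conditioning on Failure

**Lemma A.3.** *Let $\mu\propto e^{-H}\gamma$ with $H$ convex, and let $h=e^X$ with $X$ a $\sigma$-Lipschitz function.*

*(i) If $\mu(h>a)\le\bar\Phi(z)$, then $\mathbb E_\mu[h;h\le a]\ge\Phi(z-\sigma)\,\mathbb E_\mu h$.*

*(ii) If $z\ge1$, $0<\theta<1$ and $\mathbb E_\mu\psi(h)\le\theta\bar\Phi(z)$, then*
$$\mathbb E_\mu[he^{-h}]\ge\Big(\min\Big\{1-\theta,\frac{z-1}\sigma\Big\}-\frac1\sigma\Big)\mathbb E_\mu\psi(h).$$

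*Proof.* Put $T(y)=\inf\{x:\mu(X\le x)\ge\Phi(y)\}$. By (G4), $T$ is nondecreasing and $\sigma$-Lipschitz. We may therefore represent $h$ as $e^{T(G)}$ with $G$ standard normal.

(i) The assumption gives $T(z)\le\log a$. Since $e^{T(y)-\sigma y}$ is nonincreasing, the law of $G$ weighted by $h$ has a nonincreasing density with respect to $\mathcal N(\sigma,1)$. It thus gives mass at least $\Phi(z-\sigma)$ to $(-\infty,z]$.

(ii) Let $p(y)=\psi(e^{T(y)})$, so that $0\le p'\le\sigma he^{-h}$. Let $\chi$ equal $0$ below $z-1$, equal $1$ above $z$, and be linear in between. Gaussian integration by parts gives
$$\sigma\,\mathbb E[\chi he^{-h}]\ge\mathbb E[\chi p']=\mathbb E[G\chi p]-\mathbb E[\chi'p]\ge(z-1)\mathbb E[\chi p]-\mathbb Ep .$$
For $y\le z$, monotonicity gives $p(y)\le\mathbb Ep/\bar\Phi(z)\le\theta$. On that range, $he^{-h}\ge p(1-p)\ge(1-\theta)p$. Hence
$$\mathbb E[(1-\chi)he^{-h}]\ge(1-\theta)\mathbb E[(1-\chi)p].$$
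Divide the first inequality by $\sigma$ and add the second. ∎

### A.7 Proof of the Lower Bound in Theorem 4.3

Assume $N>m$, and let $S$ be an optimal portfolio of length $N$. Put $\theta=1/\log m$, $\ell=\lfloor\theta m\rfloor$ and $\pi_i=\mathbb Ew_i$. Resample as in A.1, and let $S'$ repeat each $I_j$ exactly $\lceil1/\rho_{I_j}\rceil$ times.

Fix $x=e^D$, and define
$$A(y)=\sum_i\rho_i\psi(yh_i/\rho_i)\le yZ .$$
Given $g$, the failure probability of $S'$, averaged over the draws, is at most $(1-A(x)/\ell)^\ell\le e^{-A(x)}$. The averaged success probability is therefore at least
$$\int_0^xA'(y)e^{-A(y)}\,dy\ \ge\ \int_0^x\sum_ih_i\,e^{-yh_i/\rho_i}\,e^{-yZ}\,dy. \tag{6}$$

Let $F(y)=\mathbb Ee^{-yZ}$ and $\mu_y=e^{-yZ}\gamma/F(y)$. The function $Z$ is convex, so Lemma A.3 applies to $\mu_y$. Also,
$$\mathbb E[yh_ie^{-yZ}]=\mathbb E[w_i\,yZe^{-yZ}]\le\pi_i/e\le\nu_i .$$
Whenever $F(y)\ge\theta$, Markov's inequality gives
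$$\mu_y(yh_i/\rho_i>\theta)\le\frac1{\theta^2\ell}=:\bar\Phi(z).$$
Here $z=\sqrt{2\log m}+o(1)$. For such $y$, Lemma A.3(i) shows that the last integrand in (6) has expectation at least $e^{-\theta}\Phi(z-\sigma)(-F'(y))$. Moreover,
$$\int_0^x(-F')\,\mathbf 1\{F\ge\theta\}\,dy=\min\{1-F(x),1-\theta\}\ge(1-\theta)(1-F(x)).$$
Averaging over $D$, which is independent of $g$, gives
$$\mathbb E\,\mathrm{Pass}(S')\ge(1-\theta)^2\,\Phi(z-\sigma)\,\mathrm{OPT}(N).$$

If $|S'|>N$, a uniformly random sublist of length $N$ contains any given successful attempt with probability $N/|S'|$. Every draw therefore satisfies
$$\mathrm{Pass}(S')\le\max\{1,|S'|/N\}\,\mathrm{OPT}(N,m).$$
Since $|S'|\le L+\ell$, (1) bounds the expectation of this maximum by $1+\sqrt{2/\ell}+\theta=1+o(1)$. Together with A.2, this proves the theorem. ∎

### A.8 Proof of Theorem 5.2(a)

Raising $\sigma$ if necessary, assume $\sigma\ge\sqrt{2\log N}$. This does not change $\alpha$. Fix an integer $J\ge2$ and put $\theta=1/J$. Let $S$ be an optimal portfolio of length $N$.

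**The policy.** Define $b_i=\mathbb E[h_i/(h_1+\dots+h_i)]$. Under a uniformly random ordering of $S$, the mean of $b_i$ is $1/i$. Fix an ordering with $\sum b_i\le1+\log N$.

Call $i$ *heavy* if $b_i>(\log N)^2/N$, and *light* otherwise. Only $o(N)$ indices are heavy. Put $\rho_i=J$ for heavy indices and $\rho_i=1$ for light ones. Then $\rho=\sum\rho_i=(1+o(1))N$. The policy picks attempt $i$ with probability $\rho_i/\rho$.

Condition on $D$ and absorb $e^D$ into the $h_i$. This changes neither the law of $g$ nor the $b_i$. Put
$$H_i=\sum_{j<i}h_j,\qquad a_i=\min\{\rho_i\psi(h_i),h_i\}.$$
Given $g$, the policy succeeds with probability at least
$$\psi\Big(\frac N\rho\sum_i\rho_i\psi(h_i)\Big)\ge\frac N\rho\,\psi\Big(\sum_ia_i\Big)\ge\frac N\rho\sum_ie^{-H_i}\psi(a_i). \tag{7}$$
The last step telescopes the sum and uses $a_j\le h_j$.

The pass rate of $S$ is $\sum_it_i$, where $t_i=\mathbb E[e^{-H_i}\psi(h_i)]$. Concavity gives $\psi(H+h)-\psi(H)\le h/(H+h)$, so $t_i\le b_i$. We compare the two sums term by term.

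**Late indices.** The indices with $\mathbb Ee^{-H_i}<\theta$ form a final segment. If it is nonempty, the earlier indices already contribute more than $1-\theta$. The segment thus carries at most a fraction $\theta$ of $\sum t_i$, and we discard it.

**Heavy indices.** Here $\psi(a_i)\ge\psi(J)\psi(h_i)\ge(1-\theta)\psi(h_i)$.

**Light indices.** Here $\psi(a_i)=\psi(\psi(h_i))=\mathbb E_P\,\psi(Ph_i)$. Let $\mu\propto e^{-H_i}\gamma$ and $u(k)=\mathbb E_\mu\psi(kh_i)$. For real $k\in[1,J]$,
$$u(k)\le Ju(1)\le Jb_i/\theta\le\theta\bar\Phi(z),\qquad\text{where }\bar\Phi(z)=\frac{J^3(\log N)^2}N .$$
We have $z=(1+o(1))\sqrt{2\log N}$, and $H_i$ is convex. For large $N$, Lemma A.3(ii), applied to $kh_i$, gives $ku'(k)\ge(\alpha-2\theta)u(k)$. Hence $u(k)\ge k^{\alpha-2\theta}u(1)$, and
$$\mathbb E[e^{-H_i}\psi(a_i)]\ge J^{-2/J}\,\mathbb E[P^\alpha;P\le J]\;t_i .$$

Insert these bounds in (7) and average over $D$. Let $N\to\infty$ and then $J\to\infty$. All errors are uniform in $\alpha\in(0,1]$ and in the pool. ∎

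### A.9 Proof of Theorem 5.2(b)

We use Proposition 3.2 of Ezra et al. (2024). Fix $M>1$ and $0<\eta<1/e$. The input is an integer $k$ and a set system in which every set contains a fraction $1/k$ of the universe. It is NP-hard to distinguish the following cases.

- **Yes:** some $k$ sets cover the universe.
- **No:** for all $\beta\le M$, any $\beta k$ sets cover at most a fraction $\psi(\beta)+\eta$.

Choose $M$ with $e^{-M}\le\eta$. The bound in the No case then holds for every $\beta$.

**The reduction.** Let the universe have $n$ elements. By duplicating elements, we may assume that $n$ is large. Take $n^b$ disjoint copies of the system, where $b$ is a large integer constant. Put $N=kn^b$ and $U=n^{b+1}$, so that $N\le U\le N^{1+1/b}$.

In the Yes case, $N$ sets cover all $U$ elements. In the No case, concavity of $\psi$ shows that any $\beta N$ sets, with repetitions allowed, cover at most a fraction $\psi(\beta)+\eta$.

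Let $\sigma=\lfloor\sqrt{2\log N}/\alpha\rfloor$. For a small constant $\kappa>0$, choose a rational $t$ with $U\bar\Phi(t)=(1+o(1))\kappa$. Taking $b$ and $n$ large makes $t/\sigma$ as close to $\alpha$ as we wish.

For $g\in\mathbb R^U$, associate with each set $A_\xi$ a perturbation of rate
$$h_\xi=\sum_{j\in A_\xi}y_j,\qquad y_j=e^{\sigma(g_j-t)} .$$
The function $\log h_\xi$ is convex and $\sigma$-Lipschitz. Set $D=0$. The construction takes polynomial time. Write $p=\psi(y_1)$.

**The Yes case.** Every $y_j$ appears in the total rate of a cover. By independence,
$$\mathrm{OPT}(N)\ge1-(1-\mathbb Ep)^U\ge\psi(U\,\mathbb Ep). \tag{8}$$

**The No case.** Suppose a portfolio of length $N$ covers element $j$ exactly $n_j$ times. By a union bound, its pass rate is at most
$$\mathbb E\sum_j\big(1-(1-p)^{n_j}\big).$$
For fixed $p$, the sum is the expected number of elements covered when each attempt is kept independently with probability $p$. It is at most $Up$. By Jensen's inequality, it is also at most $U(\psi(p)+\eta)$. Therefore
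$$\mathrm{OPT}(N)\le U\,\mathbb E\psi(p)+U\,\mathbb E\min\{p,\eta\}. \tag{9}$$

**Evaluating the gap.** As $t\to\infty$ and $t/\sigma\to\alpha$, for each $s>0$,
$$\frac{\mathbb P(y_1>s)}{\bar\Phi(t)}=\frac{\bar\Phi(t+\sigma^{-1}\log s)}{\bar\Phi(t)}\longrightarrow s^{-\alpha}.$$
The Gaussian hazard rate is increasing and is at most $t+1/t$ at $t$. The ratio is thus eventually bounded by $\max\{1,s^{-\alpha'}\}$ for a fixed $\alpha'<1$.

Let $f$ be Lipschitz with $f(0)=0$ and $0\le f'(s)\le e^{-s}$. Dominated convergence gives
$$U\,\mathbb Ef(y_1)\longrightarrow\kappa\int_0^\infty f'(s)s^{-\alpha}\,ds .$$
Apply this to $f=\psi$, to $f(s)=\psi(\psi(s))=\mathbb E\psi(Ps)$, and to $f=\min\{\psi,\eta\}$. The first two limits are $\kappa\Gamma(1-\alpha)$ and $\kappa\,c(\alpha)\Gamma(1-\alpha)$. The third is at most $\kappa(2\eta)^{1-\alpha}/(1-\alpha)$.

Choose $\eta$ and $\kappa$ small, and then $b$ and $n$ large. With $a=(1-\varepsilon/4)\kappa\Gamma(1-\alpha)$, the right side of (8) is at least $a$, and the right side of (9) is at most $(c(\alpha)+\varepsilon)a$. ∎
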